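\documentclass[11pt]{article}
\usepackage{fullpage,times,amsmath,amssymb,amsthm,natbib,algorithm,algorithmic}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\ind}{\mathbf{1}}
\DeclareMathOperator{\osc}{osc}

\title{Neural Q-Learning with the Cross-Entropy Loss\\ Provably Converges for Every Discount Factor}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
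\maketitle

\begin{abstract}
Q-learning with function approximation can diverge even when the optimal Q-function $Q^*$ is representable. Existing guarantees for neural Q-learning therefore impose a regularity condition that, for rich function classes, limits the discount factor to $|\cA|^{-1/2}$. We prove that no such condition is needed when the squared loss is replaced by the cross-entropy loss over value bins, as is now common in practice. In deterministic environments, the resulting update recovers $Q^*$ on average over time, up to the bin width, for every discount factor and every policy that keeps exploring. With a damped label, it reaches any prescribed accuracy in stochastic environments. No target network, projection, mixing, or Bellman completeness is used. The result covers wide two-layer networks with a dimension-free rate. It also covers networks of any depth with a sufficiently expressive skip connection, however their hidden layers are trained. The proof shows that a softmax classifier obeys the same Lyapunov inequality as a lookup table.
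\end{abstract}

\section{Introduction}
Q-learning \citep{watkins} estimates the optimal action-value function $Q^*$ by moving its prediction towards a label built from its own prediction at the next state. With a lookup table, it converges for every discount factor $\gamma<1$, provided that all actions are tried. With function approximation, it can diverge, even when the features are linear and represent every function \citep{baird}.

\citet{cai} showed that overparametrization restores global convergence for on-policy evaluation. For Q-learning, they require a regularity condition on the exploration policy, which goes back to \citet{melo}, and they remark that they know of no weaker one. Later neural analyses use conditions of the same type \citep{xugu,zhangmf}. For rich function classes this condition forces $\gamma<|\cA|^{-1/2}$, as we recall in Section \ref{sec:sampling}. Meanwhile, practice has changed the loss. Many systems now predict a histogram over value bins and train it by cross-entropy \citep{muzero,tdmpc}. \citet{stop} report that this change makes value learning markedly more robust and scalable. Whether it affects convergence has remained unclear.

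Three difficulties stand in the way of a general guarantee. (i) The Bellman optimality operator contracts in the supremum norm, whereas the squared loss controls an $L^2$ norm, in which the operator may expand. (ii) The labels depend on the network, so they need not be representable even when $Q^*$ is. (iii) The features of a deep network move during training, which rules out an analysis based on a fixed kernel.

\vskip4pt
\noindent{\bf Contribution:} We show that the cross-entropy loss resolves the first two difficulties and, given a skip connection, the third. Suppose that every action is explored with probability at least $1/K$, and let $p\ge2$ be any even integer with $\gamma K^{1/p}<1$. We bound the time-averaged $L^p$ distance to $Q^*$ in the following settings.
\begin{itemize}
\item For the categorical update used in practice, the error is governed by the bin width, the approximation error of $Q^*$, and the one-step noise of the environment (Theorem \ref{thm:plain}). The noise term is zero in deterministic environments.
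\item If the label is the entry that tabular Q-learning with a small stepsize would write, the noise term can be made arbitrarily small in every environment (Theorem \ref{thm:damped}). Under the squared loss, this same label gives classical Q-learning. The loss is thus the only change to the update.
\item Both results hold for networks of any depth and width with a sufficiently expressive skip connection to the last layer. The hidden layers may be trained by any rule and may move arbitrarily far (Corollary \ref{cor:deep}).
\item For the two-layer network of \citet{cai}, it suffices that $Q^*$ lies in, or near, the associated reproducing kernel Hilbert space (RKHS). The sample complexity is dimension-free and of order $\epsilon^{-2p-8}$ (Corollary \ref{cor:wide}). No algorithm improves on $\epsilon^{-p_*}$, where $p_*=\log K/\log(1/\gamma)$ (Proposition \ref{prop:lower}).
\end{itemize}
The data may be independent, or may come from one trajectory of an adaptive policy such as $\epsilon$-greedy.

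The mechanism is simple. Under the cross-entropy loss, the weights grow at most like $\sqrt T$ whatever the labels are. Hence the average gradient vanishes. For a categorical output, this means that predictions and labels agree on average under \emph{nonlinear} test functions of the value, including $z\mapsto|z-Q^*(x)|^p$. Convexity turns this agreement into the Lyapunov inequality of a lookup table, and the Bellman operator contracts in $L^p$. A scalar output supplies only tests that are linear in $z$, which is not enough.

\vskip4pt
\noindent{\bf More Related Work:} Fitted Q-iteration and Q-learning with a target network are analyzed in terms of the error in representing all Bellman backups \citep{munosszep,fan,chen}. Regularization and normalization stabilize the iteration but can shift its limit \citep{zhangtarget,gallici}. Averaging architectures keep the supremum-norm contraction by restricting the approximator \citep{gordon}. Suitable exploration keeps linear Q-learning bounded \citep{meyn,liu}, yet the projected Bellman equation can have spurious solutions even when $Q^*$ is representable \citep{mehta}. \citet{settai} obtain stability in the mean-field regime when entropic regularization dominates bootstrapping. \citet{xie} need only that $Q^*$ is representable, but they enumerate the function class and assume that all transition densities are bounded relative to the data distribution. \citet{laan} calibrate a given predictor for policy evaluation without completeness.

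Categorical value learning originates with \citet{c51} and \citet{imani}. Its theory covers the tabular case \citep{rowland}, comparisons with expected-value learning \citep{lyle}, and refined statistical rates under completeness \citep{wangdist,ayoub}. We know of no earlier off-policy convergence guarantee for the categorical update with function approximation that avoids completeness.

Several ingredients of our proof are borrowed. Bounding the growth of the weights is the perceptron argument \citep{novikoff}. Reading such a bound as moment matching underlies herding \citep{welling} and defensive forecasting \citep{vovk}, and agreement under a class of tests is outcome indistinguishability \citep{dwork}. The closest use in reinforcement learning is by \citet{bb}, who control the weight norm of a homogeneous network with a linear branch and obtain a $\liminf$ bound for on-policy evaluation. The use of $L^p$ norms in dynamic programming follows \citet{munos}, and our treatment of finite width follows \citet{cai}.

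\section{Background}
Section \ref{sec:mdp} fixes the decision problem, and Section \ref{sec:sampling} describes the data. Throughout, $C$ denotes an absolute constant whose value may change between occurrences.

\subsection{Policy Optimization}\label{sec:mdp}
We study a Markov decision process (MDP) with a measurable state space, a finite action set $\cA$, and discount factor $\gamma\in(0,1)$. We write $x=(s,a)$. Given $x$, the environment draws a reward $r$ and a next state $s'$. Rewards are scaled so that $|r|\le1-\gamma$. The Bellman optimality operator is
\[
\cT Q(x)=\EE\bigl[r+\gamma\max_{a'\in\cA}Q(s',a')\,\big|\,x\bigr].
\]
Its bounded fixed point $Q^*$ takes values in $[-1,1]$. We set $V^*(s)=\max_aQ^*(s,a)$.

\subsection{Sampling Schemes}\label{sec:sampling}
The learner receives tuples $(x_t,r_t,s_t')$ for $t=0,\ldots,T-1$.

\begin{assumption}[Exploration]\label{asm:data}
For some $K\ge1$, one of the following holds.
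\begin{itemize}
\item[(a)] \emph{Independent sampling.} The tuples are i.i.d.\ with $x_t\sim\mu$, and every measurable $h\ge0$ satisfies $\EE[\max_ah(s_t',a)]\le K\cdot\EE[h(x_t)]$.
\item[(b)] \emph{Single trajectory.} We have $s_{t+1}=s_t'$. Given the history, the state $s_t$, and the current network, each action is chosen with probability at least $1/K$.
\end{itemize}
\end{assumption}

Case (a) holds when $\mu$ is stationary for an exploration policy with $\pi_{\rm exp}(a\,|\,s)\ge1/K$, since a maximum of nonnegative terms is at most their sum. It also holds for any $\mu$ of full support on a finite state-action space, with $K=1/\min_x\mu(x)$. Case (b) requires neither stationarity nor mixing. We fix an exponent $p\ge2$ such that
\begin{equation}\label{eq:rho}
\rho=\gamma K^{1/p}<1,\qquad\text{that is,}\qquad p>p_*=\log K/\log(1/\gamma).
\end{equation}
Such an exponent exists for every $\gamma$ and $K$.

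For comparison, Assumption 6.1 of \citet{cai} asks that, for some $\nu>0$ and all $Q_1,Q_2$ in their function class,
\[
\EE_\mu[(Q_1-Q_2)^2]\ge(\gamma+\nu)^2\cdot\EE_\mu\bigl[(\max_aQ_1-\max_aQ_2)^2\bigr].
\]
If the class contains $0$ and a positive multiple of the indicator of each action, this gives $\gamma^2<1/|\cA|$. Under uniform exploration, that is condition \eqref{eq:rho} with $p$ restricted to $2$.

\section{Neural Categorical Q-Learning}\label{sec:algo}
Let $z_1,\ldots,z_N$ be $N\ge2$ equally spaced bins from $-1$ to $1$. At iteration $t$, the network outputs logits $\ell_t(x)\in\RR^N$, which define
\[
u_t(x)=\operatorname{softmax}\bigl(\ell_t(x)\bigr),\qquad Q_t(x)=\sum_{j=1}^Nu_{t,j}(x)z_j,\qquad V_t(s)=\max_aQ_t(s,a).
\]
A label $y\in[-1,1]$ is encoded as a distribution $q(y)$ on the bins with
\[
\sum_jq_j(y)|z_j-y|^p\le\Delta^p.
\]
The \emph{two-hot} encoding splits its mass between the two bins adjacent to $y$ so that its mean is $y$. It has $\Delta=2/(N-1)$. The Gaussian histogram encoding of \citet{imani} with bandwidth $\varsigma$ has $\Delta\le2/(N-1)+\varsigma\sqrt p$.

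Let $W$ collect the weights that are trained by stochastic gradient descent. All other weights may be trained by any rule. We require the following structure.

\begin{assumption}[Network]\label{asm:net}
The Jacobian $\Phi_t(x)$ of $\ell_t(x)$ with respect to $W$ has operator norm at most $1$.
\end{assumption}

We define the \emph{offset} $o_t(x)\in\RR^N$ by
\begin{equation}\label{eq:offset}
\ell_t(x)=o_t(x)+\Phi_t(x)\bigl(W(t)-W(0)\bigr).
\end{equation}
The offset is zero if $W$ is a linear last layer initialized at zero. Both $\Phi_t$ and $o_t$ may change arbitrarily with $t$, as long as they are determined before the tuple of iteration $t$ is drawn.

\begin{algorithm}
\caption{Neural Categorical Q-Learning}\label{algo}
\begin{algorithmic}[1]
\STATE \textbf{Input:} stepsize $\eta>0$, damping parameter $\alpha\in(0,1]$, initial network
\FOR{$t=0$ to $T-1$}
\STATE Observe $(x_t,r_t,s_t')$
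\STATE Label: $y_t\leftarrow(1-\alpha)Q_t(x_t)+\alpha\bigl(r_t+\gamma V_t(s_t')\bigr)$
\STATE Cross-entropy gradient: $g(t)\leftarrow\Phi_t(x_t)^\top\bigl(u_t(x_t)-q(y_t)\bigr)$
\STATE Update: $W(t+1)\leftarrow W(t)-\eta\cdot g(t)$; update any other weights by any rule
\ENDFOR
\STATE \textbf{Output:} $Q_\tau$, where $\tau$ is uniform on $\{0,\ldots,T-1\}$ and independent of the run
\end{algorithmic}
\end{algorithm}

The label $y_t$ lies in $[-1,1]$ and is treated as a constant in the gradient. With $\alpha=1$, Algorithm \ref{algo} is the update of \citet{stop}, run with plain stochastic gradients and without a target network. With general $\alpha$, the label is the entry that tabular Q-learning with stepsize $\alpha$ would write. Fitting it with a scalar output and the squared loss gives the classical semigradient update with stepsize $\eta\alpha$, which can diverge.

To see what we need from the network, consider a finite table whose entry at $x_t$ is overwritten by $y_t$. For any function $f$, the differences $|Q_t(x_t)-f(x_t)|^p-|y_t-f(x_t)|^p$ telescope entry by entry, so their time average tends to zero. We show that Algorithm \ref{algo} satisfies the corresponding inequality, with an error that depends on a weight norm in place of the size of the table.

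\section{Main Results}\label{sec:main}
Section \ref{sec:global} gives error bounds for general networks. Section \ref{sec:nets} applies them to deep and to wide networks, and Section \ref{sec:lower} gives a lower bound.

Expectations include the initialization, the data, and the index $\tau$. Thus $\|X_\tau\|_p^p=T^{-1}\sum_t\EE|X_t|^p$. We measure the error of the algorithm, and the approximation error of a fixed bounded measurable function $f$, by
\[
\cE=\|Q_\tau(x_\tau)-Q^*(x_\tau)\|_p,\qquad\varepsilon_f=\|f(x_\tau)-Q^*(x_\tau)\|_p.
\]
Under independent sampling, $\cE^p=\EE\|Q_\tau-Q^*\|_{L^p(\mu)}^p$ and $\varepsilon_f=\|f-Q^*\|_{L^p(\mu)}$.

\subsection{Global Convergence}\label{sec:global}
For $v\in\RR^N$, let $\osc(v)=\max_jv_j-\min_jv_j$. The next quantity measures how well the logits can express the distance to $f$.

\begin{definition}[Table Gap]\label{def:gap}
Let $h_f(x)=(|z_j-f(x)|^p)_{j\le N}$ and $\Lambda=2+2\bigl(\log N+\EE\osc(o_\tau(x_\tau))\bigr)/\eta$. The table gap of $f$ is
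\[
\omega_f=\inf_{W^*}\Bigl\{\bigl(\Lambda\cdot\EE\|W^*\|_2^2/T\bigr)^{1/2}+\EE\osc\bigl(\Phi_\tau(x_\tau)W^*-h_f(x_\tau)\bigr)\Bigr\},
\]
where $W^*$ ranges over random vectors that may depend on the whole run.
\end{definition}

The table gap involves only $f$. Neither the labels nor the Bellman backups have to be representable. We set $\iota=0$ under independent sampling. Along a single trajectory, we set
\[
\iota=2T^{-1/p}+\bigl\|\max_a|Q_{\tau+1}(s_\tau',a)-Q_\tau(s_\tau',a)|\bigr\|_p,
\]
which is small when a single update changes the predictions little.

\vskip4pt
\noindent{\bf Standard Update:} Let $\sigma_*=\|r_\tau+\gamma V^*(s_\tau')-Q^*(x_\tau)\|_p$ be the one-step noise. It is zero when rewards and transitions are deterministic.

\begin{theorem}[Convergence of the Standard Update]\label{thm:plain}
Let Assumptions \ref{asm:data} and \ref{asm:net} hold, and let $p\ge2$ satisfy \eqref{eq:rho}. For $\alpha=1$, every $\eta>0$, and every $f$,
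\[
\cE\le\frac{\sigma_*+\Delta+2\varepsilon_f+\iota+\omega_f^{1/p}}{1-\rho}.
\]
\end{theorem}
\begin{proof}
The proof is in Appendix \ref{app:plain}.
\end{proof}

\noindent{\bf Damped Update:} A smaller $\alpha$ averages out the noise, as it does in a table.

\begin{theorem}[Convergence of the Damped Update]\label{thm:damped}
Let Assumptions \ref{asm:data} and \ref{asm:net} hold, and let $p\ge2$ satisfy \eqref{eq:rho}. Use the two-hot encoding with $\Delta\le\alpha\le1$. For every $\eta>0$ and every $f$,
\[
\cE\le\frac{4\varepsilon_f+2\iota}{1-\rho}+\Bigl(\frac{10p\alpha}{1-\rho}\Bigr)^{1/2}+\Bigl(\frac{2\omega_f}{\alpha(1-\rho)}\Bigr)^{1/p}.
\]
\end{theorem}
\begin{proof}
The proof is in Appendix \ref{app:damped}.
\end{proof}

These bounds carry over to the learned policy with no further coverage condition.

\begin{proposition}[Optimality of the Greedy Policy]\label{prop:policy}
Under Assumption \ref{asm:data}(a), let $\pi$ be greedy with respect to $Q_\tau$ and let $Q^\pi$ be its action-value function. Then
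\[
\bigl(\EE\|Q^*-Q^\pi\|^p_{L^p(\mu)}\bigr)^{1/p}\le2\rho\,\cE/(1-\rho).
\]
\end{proposition}
\begin{proof}
The proof is in Appendix \ref{app:policy}.
\end{proof}

\subsection{Implications for Neural Networks}\label{sec:nets}
It remains to bound the table gap. In this section, $p$ is an even integer that satisfies \eqref{eq:rho}.

\vskip4pt
\noindent{\bf Deep Networks:} Let $\chi_t(x)$ be the last hidden layer of an arbitrary network, and let $\varphi(x)$ be a fixed feature map that enters through a skip connection. Both are normalized to have norm at most $1$. The logits are
\begin{equation}\label{eq:deep}
\ell_{t,j}(x)=W^j(t)^\top\bigl(\varphi(x),\chi_t(x)\bigr)/\sqrt2,\qquad W^j(0)=0\quad(j\le N).
\end{equation}
Here Assumption \ref{asm:net} holds and $\Lambda=2+2\log N/\eta$.

\begin{corollary}[Networks of Any Depth]\label{cor:deep}
Consider the network \eqref{eq:deep}, with $\chi_t$ trained by any rule.
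\begin{itemize}
\item[(i)] If $1,f,\ldots,f^{p-1}$ are linear in $\varphi$ with coefficient vectors of norm at most $M$, then $\omega_f\le2^pM(2N\Lambda/T)^{1/2}$.
\item[(ii)] If they are instead linear in $(\varphi,\chi)$, where the map $\chi$ and the coefficients may depend on the run, the same bound holds with the additional term $2^{p+1}M\cdot\EE\|\chi_\tau(x_\tau)-\chi(x_\tau)\|_2$.
\end{itemize}
In particular, if (i) holds for $f=Q^*$ and sampling is independent, then for every constant stepsize $\eta>0$,
\[
\limsup_{T\to\infty}\cE\le\frac{\sigma_*+\Delta}{1-\rho}\quad\text{in Theorem \ref{thm:plain}},\qquad
\limsup_{T\to\infty}\cE\le\Bigl(\frac{10p\alpha}{1-\rho}\Bigr)^{1/2}\quad\text{in Theorem \ref{thm:damped}}.
\]
\end{corollary}
\begin{proof}
The proof is in Appendix \ref{app:deep}.
\end{proof}

Part (i) says that feature learning cannot destroy convergence. Part (ii) says that learned features are credited in the bound if they settle. If $Q^*$ is linear in a bounded feature vector, then (i) holds when $\varphi$ lists its monomials of degree less than $p$. On a finite state-action space, (i) holds for all linearly independent features. This includes the counterexample of \citet{baird}, in which $\sigma_*=0$.

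\vskip4pt
\noindent{\bf Wide Networks:} The next result needs no skip connection. We identify each state-action pair with a distinct point of
\[
\cX=\{x\in\RR^d:\|x\|_2=1,\ x_d=1/\sqrt2\},
\]
where the constant coordinate supplies a bias. Each logit is a copy of the network of \citet{cai},
\begin{equation}\label{eq:wide}
\ell_{t,j}(x)=\frac1{\sqrt m}\sum_{i=1}^mb_i\max\{0,W_i^j(t)^\top x\}.
\end{equation}
The signs $b_i\sim{\rm Unif}(\{-1,1\})$ are fixed. All copies start from the same weights $W_i^j(0)=w_i\sim N(0,I_d/d)$, and these draws are independent. The derivative of the ReLU at zero is taken to be zero. Let $\cH$ be the RKHS on $\cX$ of the kernel
\[
k(x,y)=\EE_{w\sim N(0,I_d/d)}\bigl[\ind\{w^\top x>0,\ w^\top y>0\}\bigr]\cdot x^\top y.
\]

\begin{corollary}[Wide Two-Layer Networks]\label{cor:wide}
Let Assumption \ref{asm:data} hold, let $\|f\|_\cH\le B$, and let $\epsilon\in(0,1)$. Set $\eta=(1-\rho)\epsilon$ and $\alpha_0=(1-\rho)\epsilon^2/(10p)$, and use the two-hot encoding with $N=1+\lceil2/\alpha_0\rceil$. If
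\[
T\ge\Bigl(\frac{C(1+B)}{(1-\rho)\epsilon}\Bigr)^{2p+8}\qquad\text{and}\qquad m\ge CdT^8,
\]
then Algorithm \ref{algo} with the network \eqref{eq:wide} satisfies
\[
\cE\le\frac{4\varepsilon_f}{1-\rho}+6\epsilon\quad\text{for }\alpha=\alpha_0,\qquad
\cE\le\frac{\sigma_*+2\varepsilon_f}{1-\rho}+4\epsilon\quad\text{for }\alpha=1.
\]
\end{corollary}
\begin{proof}
The proof is in Appendix \ref{app:wide}.
\end{proof}

When $Q^*\in\cH$, we take $f=Q^*$, and no other property of the MDP is used. Compared with Theorem 6.3 of \citet{cai}, both regularity conditions and the projection step are gone, and the limit is $Q^*$ itself. Moreover, $\cH$ is dense in $L^p(\mu)$ by Lemma \ref{lem:algebra}. Under independent sampling, the damped update therefore reaches any prescribed accuracy in \emph{every} MDP on $\cX$. We have not optimized the width.

\subsection{Lower Bound}\label{sec:lower}
The exponent in Corollary \ref{cor:wide} is at most $2p_*+12$ for the smallest admissible $p$. It grows with the horizon, and the classical combination lock \citep{whitehead} shows that it must.

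\begin{proposition}[Necessity of the Exponent]\label{prop:lower}
For all integers $K\ge2$ and $T\ge1$ and every $\gamma\in(0,1)$, there are two deterministic MDPs with $K$ actions and $\|Q^*\|_\cH\le4$ that have the following property. For any estimator $\hat Q$ based on $T$ independent tuples from the stationary distribution $\mu$ of the uniform policy, one of the two MDPs has
\[
\EE\|\hat Q-Q^*\|_{L^1(\mu)}\ge\gamma(1-\gamma)(2T)^{-1/p_*}/4.
\]
\end{proposition}
\begin{proof}
The proof is in Appendix \ref{app:lower}.
\end{proof}

\section{Proof Sketch}\label{sec:sketch}
We state the lemmas behind Section \ref{sec:main}. Their proofs are in Appendices \ref{app:algebra} and \ref{app:lemmas}.

\subsection{A Classifier Behaves Like a Table}
The first lemma is deterministic and holds for any sequence of labels.

\begin{lemma}[Growth of the Weights]\label{lem:growth}
Under Assumption \ref{asm:net},
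\[
\Bigl\|\sum_{t<T}g(t)\Bigr\|_2^2\le2T+\frac2\eta\sum_{t<T}\bigl(\log N+\osc(o_t(x_t))\bigr).
\]
\end{lemma}

The reason is that the entropy of a histogram is at most $\log N$, while the cross-entropy is nonnegative. Pairing this bound with $W^*$ compares the predicted and the encoded histograms under the test $h_f$. For the analysis, let $Y_t$ be a bin drawn from $q(y_t)$ with fresh randomness.

\begin{lemma}[Table Inequality]\label{lem:table}
Under Assumption \ref{asm:net}, for any sequence of labels and every $f$,
\[
\|Q_\tau(x_\tau)-f(x_\tau)\|_p^p\le\|Y_\tau-f(x_\tau)\|_p^p+\omega_f.
\]
\end{lemma}

\subsection{Contraction in $L^p$}
Exploration costs a factor $K$ in the $p$-th moment, and hence only $K^{1/p}$ in the norm.

\begin{lemma}[Contraction]\label{lem:contract}
Under Assumption \ref{asm:data}, we have $\gamma\|V_\tau(s_\tau')-V^*(s_\tau')\|_p\le\rho(\cE+\iota)$.
\end{lemma}

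Lemma \ref{lem:table} says that predictions are no farther from $f$ than labels are. Lemma \ref{lem:contract} says that labels are closer to $Q^*$ than predictions are, apart from noise and encoding error. Together they give Theorem \ref{thm:plain}. In Theorem \ref{thm:damped}, contraction gains a term of order $\alpha$, while the centered noise costs only a term of order $\alpha^2$.

\subsection{Representing the Tests}
The test $h_f$ involves powers of $f$. For the ReLU kernel, these require no additional assumption.

\begin{lemma}[Closure under Products]\label{lem:algebra}
For every $d$ and all $f_1,f_2\in\cH$, we have $\|f_1f_2\|_\cH\le C\|f_1\|_\cH\|f_2\|_\cH$. Also, $\|1\|_\cH\le\sqrt8$, and $x\mapsto\theta^\top x$ has norm at most $2\|\theta\|_2$. Consequently, $\cH$ is dense in $L^p(\mu)$ for every Borel probability measure $\mu$ on $\cX$.
\end{lemma}

\begin{lemma}[Finite Width]\label{lem:width}
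Let $p$ be even, $\|f\|_\cH\le B$, $\eta\le1$, $N\le T$, and $m\ge CdT^8$. Then the network \eqref{eq:wide} satisfies Assumption \ref{asm:net}, $\sup_x|Q_{t+1}(x)-Q_t(x)|\le\eta$ for all $t$, and
\[
\Lambda\le2+2(1+\log N)/\eta,\qquad\omega_f\le\bigl(C(1+B)\bigr)^p(N\Lambda/T)^{1/2}.
\]
\end{lemma}

\section{Extension to Soft Q-Learning and Target Networks}
\noindent{\bf Other Backups:} The proofs of Theorems \ref{thm:plain} and \ref{thm:damped} use two properties of the maximum over actions. It maps $[-1,1]^{\cA}$ into $[-1,1]$, and it is $1$-Lipschitz in the supremum norm. Both theorems and both corollaries therefore hold for any state-dependent backup with these properties, with $Q^*$ the corresponding fixed point. Examples are the expectation under a target policy, the alternating maximum and minimum of a turn-based game, and the soft maximum $v\mapsto\beta^{-1}\log(|\cA|^{-1}\sum_ae^{\beta v_a})$.

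Since $|Q_t|\le1$, the Boltzmann policy $\pi_t(a\,|\,s)\propto e^{\beta Q_t(s,a)}$ satisfies Assumption \ref{asm:data}(b) with $K=|\cA|e^{2\beta}$. Hence our guarantees cover categorical soft Q-learning that samples from its own current policy, at every temperature and every discount factor.

\vskip4pt
\noindent{\bf Target Networks:} Suppose that $V_t$ in the label is computed from an earlier copy $Q_t^-$ of the network. By the triangle inequality, Lemma \ref{lem:contract} holds for this copy once $\|\max_a|Q_\tau^-(s_\tau',a)-Q_\tau(s_\tau',a)|\|_p$ is added to $\iota$. The rest of the proofs of both theorems is unchanged. For the network \eqref{eq:wide} and a copy that is at most $L$ iterations old, the added term is at most $L\eta$.

\section{Conclusions}
Training a value network as a classifier changes its convergence theory. The cross-entropy loss makes the network obey the Lyapunov inequality of a lookup table, and this suffices for off-policy Q-learning at every discount factor.

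Our guarantees concern a randomly chosen iterate, and their exponent exceeds the lower bound by a factor of about two. They allow arbitrary feature learning but do not show that it finds good features. They do not cover reuse of samples from a replay buffer, adaptive optimizers on the last layer, or fully distributional backups. We also do not prove that the noise term in Theorem \ref{thm:plain} is necessary.

\appendix

\section{Representation Power of $\cH$}\label{app:algebra}
For kernels, we write $k_1\preceq k_2$ if $k_2-k_1$ is positive semidefinite. We use two facts from \citet{aron}. First, if $k_1\preceq c^2k_2$, then the RKHS of $k_1$ lies in that of $k_2$, with $\|\cdot\|_{k_2}\le c\|\cdot\|_{k_1}$. Second, $\|f_1f_2\|_{k^2}\le\|f_1\|_k\|f_2\|_k$, where $k^2$ is the pointwise square of $k$.

\begin{proof}[Proof of Lemma \ref{lem:algebra}]
Let $v=x^\top y$. The Taylor series of $\arcsin$ gives
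\[
k=\frac{v(\pi-\arccos v)}{2\pi}=\frac v4+\frac1{2\pi}\sum_{n\ge0}c_nv^{2n+2},\qquad c_n=\frac{\binom{2n}n}{4^n(2n+1)}.
\]
By Stirling's formula, $c_n$ is within constant factors of $(n+1)^{-3/2}$. Define $\bar k=\sum_{n\ge0}(n+1)^{-3/2}v^n$. Every $v^n$ is positive semidefinite, so comparing coefficients gives $k\preceq C\bar k$.

On $\cX$, the kernel $2v-1=2\sum_{i<d}x_iy_i$ is positive semidefinite. The Schur product theorem then gives $v^n\preceq2v^{n+1}$ for all $n\ge0$. Applying this to the constant term and to the odd terms of $\bar k$ yields $\bar k\preceq Ck$.

If $i+j=n$, then the larger of $i+1$ and $j+1$ is at least $(n+2)/2$. Hence
\[
\sum_{i+j=n}(i+1)^{-3/2}(j+1)^{-3/2}\le2\Bigl(\frac2{n+2}\Bigr)^{3/2}\sum_{i\ge0}(i+1)^{-3/2}\le C(n+1)^{-3/2},
\]
which shows that $\bar k^2\preceq C\bar k$. Using the Schur product theorem again, we conclude that $k^2\preceq Ck$. The two facts above now give the product bound.

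The bounds on constant and linear functions follow from $1\preceq2v\preceq8k$. Thus $\cH$ contains all polynomials. These are dense in the continuous functions on the compact set $\cX$, and hence in $L^p(\mu)$.
\end{proof}

\section{Proofs for Section \ref{sec:main}}
In this appendix, functions without an argument are evaluated at $x_\tau$. We write $E=\|Q_\tau-f\|_p$ and $A=\|Y_\tau-f\|_p$. Lemma \ref{lem:table} and the triangle inequality give
\begin{equation}\label{eq:basic}
E^p\le A^p+\omega_f,\qquad\cE\le E+\varepsilon_f.
\end{equation}

\subsection{Proof of Theorem \ref{thm:plain}}\label{app:plain}
For $\alpha=1$, we have
\[
Y_\tau-f=(Y_\tau-y_\tau)+\bigl(r_\tau+\gamma V^*(s_\tau')-Q^*\bigr)+\gamma\bigl(V_\tau(s_\tau')-V^*(s_\tau')\bigr)+(Q^*-f).
\]
By Lemma \ref{lem:contract}, $A\le\Delta+\sigma_*+\rho(\cE+\iota)+\varepsilon_f$. By \eqref{eq:basic}, $\cE\le A+\omega_f^{1/p}+\varepsilon_f$. Since $\cE\le2$ is finite and $\rho<1$, rearranging gives the claim. \qed

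\subsection{Proof of Theorem \ref{thm:damped}}\label{app:damped}
We use Proposition 2.1 of \citet{rio}. For $p\ge2$ and $X,Z\in L^p$ with $\EE[Z\,|\,X]=0$, it states that
\begin{equation}\label{eq:rio}
\|X+Z\|_p^2\le\|X\|_p^2+(p-1)\|Z\|_p^2.
\end{equation}
Write $Y_\tau-f=X+\alpha\xi+(Y_\tau-y_\tau)$, where
\[
X=(1-\alpha)(Q_\tau-f)+\alpha(\cT Q_\tau-f),\qquad\xi=r_\tau+\gamma V_\tau(s_\tau')-\cT Q_\tau.
\]
Given $\tau$, the network at iteration $\tau$, and $x_\tau$, the variable $X$ is determined and $\xi$ has mean zero. Also $|\xi|\le2$. Given $\tau$ and the whole run, $Y_\tau-y_\tau$ has mean zero and absolute value at most $\Delta\le\alpha$. Two applications of \eqref{eq:rio} give
\begin{equation}\label{eq:A}
A^2\le\|X\|_p^2+5p\alpha^2.
\end{equation}

Let $\kappa=\alpha(1-\rho)$ and $a=(2\varepsilon_f+\iota)/(1-\rho)$. We use $Q^*=\cT Q^*$, the conditional Jensen inequality, Lemma \ref{lem:contract}, and \eqref{eq:basic} to obtain
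\[
\|\cT Q_\tau-f\|_p\le\rho(\cE+\iota)+\varepsilon_f\le\rho E+(1-\rho)a.
\]
Hence $\|X\|_p\le(1-\kappa)E+\kappa a$. By convexity of the square, \eqref{eq:A} becomes
\begin{equation}\label{eq:A2}
A^2\le(1-\kappa)E^2+\kappa a^2+5p\alpha^2.
\end{equation}

Suppose that $E^p>2\omega_f/\kappa$. Then \eqref{eq:basic} gives $A^p\ge(1-\kappa/2)E^p$. Since $2/p\le1$, it follows that $A^2\ge(1-\kappa/2)E^2$. Combining this with \eqref{eq:A2} gives $E^2\le2a^2+10p\alpha/(1-\rho)$. In either case, therefore,
\[
E\le\sqrt2\,a+\bigl(10p\alpha/(1-\rho)\bigr)^{1/2}+(2\omega_f/\kappa)^{1/p}.
\]
The theorem follows from $\cE\le E+\varepsilon_f$ and $1+2\sqrt2\le4$. \qed

\subsection{Proof of Proposition \ref{prop:policy}}\label{app:policy}
Fix $Q_\tau$, and let $e=Q_\tau-Q^*$ and $D=Q^*-Q^\pi\ge0$. Since $\pi$ is greedy, $V^*(s)-Q^*(s,\pi(s))\le2\max_a|e(s,a)|$. Subtracting the Bellman equations of $Q^*$ and $Q^\pi$ gives
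\[
D(x)\le\gamma\,\EE\bigl[2\max_a|e(s',a)|+\max_aD(s',a)\,\big|\,x\bigr].
\]
By Jensen's inequality and Assumption \ref{asm:data}(a), $\|D\|_{L^p(\mu)}\le\rho(2\|e\|_{L^p(\mu)}+\|D\|_{L^p(\mu)})$. We rearrange and take the $p$-th moment over $Q_\tau$. \qed

\subsection{Proof of Corollary \ref{cor:deep}}\label{app:deep}
Part (i) is the case of part (ii) in which the coefficients on $\chi$ vanish, so that the additional term does not arise. Let $f^n=\theta_n^\top(\varphi,\chi)$ with $\|\theta_n\|_2\le M$ for $n<p$. Define
\[
W^{*j}=\sqrt2\sum_{n<p}\binom pn(-1)^nz_j^{p-n}\theta_n.
\]
Then $\|W^*\|_2\le2^pM\sqrt{2N}$. By the binomial theorem, the $j$-th entry of $\Phi_t(x)W^*$ equals $(z_j-f(x))^p-f(x)^p$, up to an error of at most $2^pM\|\chi_t(x)-\chi(x)\|_2$. This error is zero in part (i). The term $f(x)^p$ does not depend on $j$, so it does not affect the oscillation. Definition \ref{def:gap} now gives both bounds. The limits follow from Theorems \ref{thm:plain} and \ref{thm:damped} with $\varepsilon_f=\iota=0$. \qed

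\subsection{Proof of Corollary \ref{cor:wide}}\label{app:wide}
With the stated parameters,
\[
\Delta\le\alpha_0\le\eta,\qquad\alpha_0(1-\rho)=\eta^2/(10p),\qquad N\le Cp/\eta^2\le T.
\]
Lemma \ref{lem:width} gives $\Lambda\le Cp/\eta^2$, and then $\omega_f\le(C(1+B))^pp\,\eta^{-2}T^{-1/2}$. For a sufficiently large absolute constant in the condition on $T$, we obtain
\[
\omega_f\le\eta^{p+2}/(20p),\qquad\iota\le2T^{-1/p}+\eta\le2\eta.
\]
For $\alpha=\alpha_0$, the three terms of Theorem \ref{thm:damped} are at most $4\varepsilon_f/(1-\rho)+4\epsilon$, $\epsilon$, and $\epsilon$. For $\alpha=1$, we use $\Delta+\iota+\omega_f^{1/p}\le4\eta$ in Theorem \ref{thm:plain}. \qed

\subsection{Proof of Proposition \ref{prop:lower}}\label{app:lower}
Let $L+1=\lceil\log_K(2T)\rceil$, and take the states $0,\ldots,L$. Action $1$ moves each state $s<L$ to $s+1$. All other state-action pairs lead to state $0$. In the first MDP, all rewards are zero, so $Q^*_0=0$. The second MDP differs only in that $r(L,1)=1-\gamma$. The pair $(L,1)$ can be reached from any pair within $L+1$ steps, so everywhere
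\[
Q_1^*\ge(1-\gamma)\gamma^{L+1}\ge\gamma(1-\gamma)(2T)^{-1/p_*}.
\]
In both MDPs, we embed the pairs in $\cX\subset\RR^4$ with first coordinate $Q_1^*(s,a)/2$, and we use the second and third coordinates to make the embedding one-to-one. Both Q-functions are then linear, with $\cH$-norm at most $4$ by Lemma \ref{lem:algebra}.

Under the uniform policy, $\mu(L,1)\le K^{-L-1}\le1/(2T)$. With probability at least $1/2$, the pair $(L,1)$ is never sampled, and the data from the two MDPs coincide under the natural coupling. On this event, the two estimation errors sum to at least $\|Q_1^*\|_{L^1(\mu)}$. Hence one of the two expected errors is at least $\|Q_1^*\|_{L^1(\mu)}/4$. \qed

\section{Proofs for Section \ref{sec:sketch}}\label{app:lemmas}
For probability vectors $u,q$ and any $v\in\RR^N$, we use that $|\langle u-q,v\rangle|\le\osc(v)$ and $\|u-q\|_2^2\le2$. We abbreviate $u_t=u_t(x_t)$ and $q_t=q(y_t)$.

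\subsection{Proof of Lemma \ref{lem:growth}}
The vectors $\ell_t(x_t)$ and $\log u_t$ differ by a multiple of the all-ones vector. Therefore
\[
\langle u_t-q_t,\ell_t(x_t)\rangle=\langle u_t,\log u_t\rangle-\langle q_t,\log u_t\rangle\ge-\log N.
\]
By \eqref{eq:offset},
\[
\langle g(t),W(t)-W(0)\rangle=\langle u_t-q_t,\ell_t(x_t)-o_t(x_t)\rangle\ge-\log N-\osc(o_t(x_t)).
\]
Assumption \ref{asm:net} gives $\|g(t)\|_2^2\le2$. Expanding the square, we get
\[
\|W(t+1)-W(0)\|_2^2\le\|W(t)-W(0)\|_2^2+2\eta\bigl(\log N+\osc(o_t(x_t))\bigr)+2\eta^2.
\]
We sum over $t$ and use $W(T)-W(0)=-\eta\sum_{t<T}g(t)$. \qed

\subsection{Proof of Lemma \ref{lem:table}}
By Jensen's inequality, $|Q_t(x_t)-f(x_t)|^p\le\langle u_t,h_f(x_t)\rangle$. Also, $\langle q_t,h_f(x_t)\rangle$ is the conditional mean of $|Y_t-f(x_t)|^p$ given the run. For every $W^*$, on every sample path,
\[
\sum_{t<T}\langle u_t-q_t,h_f(x_t)\rangle\le\Bigl\langle\sum_{t<T}g(t),W^*\Bigr\rangle+\sum_{t<T}\osc\bigl(\Phi_t(x_t)W^*-h_f(x_t)\bigr).
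\]
Lemma \ref{lem:growth} gives $\EE\|\sum_tg(t)\|_2^2\le\Lambda T$. We take expectations, apply the Cauchy--Schwarz inequality, divide by $T$, and take the infimum over $W^*$. \qed

\subsection{Proof of Lemma \ref{lem:contract}}
Let $e_t=|Q_t-Q^*|\le2$, so that $|V_t(s)-V^*(s)|\le\max_ae_t(s,a)$. Under independent sampling, $e_t$ is independent of the tuple at iteration $t$. Assumption \ref{asm:data}(a) with $h=e_t^p$ gives $\EE\max_ae_t(s_t',a)^p\le K\cdot\EE e_t(x_t)^p$, and averaging over $t$ proves the claim.

Along a single trajectory, we instead use
\[
|V_t(s_t')-V^*(s_t')|\le\max_ae_{t+1}(s_t',a)+\max_a|Q_{t+1}(s_t',a)-Q_t(s_t',a)|.
\]
For $t\le T-2$, the action $a_{t+1}$ is drawn after $Q_{t+1}$ and $s_{t+1}=s_t'$ are fixed. Hence $\EE\max_ae_{t+1}(s_t',a)^p\le K\cdot\EE e_{t+1}(x_{t+1})^p$. For $t=T-1$, the left-hand side is at most $2^p$. It follows that
\[
\bigl\|\max_ae_{\tau+1}(s_\tau',a)\bigr\|_p\le(K\cE^p+2^p/T)^{1/p}\le K^{1/p}(\cE+2T^{-1/p}).
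\]
The triangle inequality and $K\ge1$ complete the proof. \qed

\subsection{Proof of Lemma \ref{lem:width}}
We use a standard maximal inequality \citep[Theorems 2.6.7 and 2.14.1]{vdv}. For a VC-subgraph class of index $O(d)$ with envelope $F$, the expected uniform deviation of an average of $m$ i.i.d.\ samples from its mean is at most $C(d\cdot\EE F^2/m)^{1/2}$.

\vskip4pt
\noindent{\bf Jacobian.} Write $w=(w_1,\ldots,w_m)$. For one copy of the network with weights $v$, let
\[
\phi(x;v)=m^{-1/2}\bigl(b_i\ind\{v_i^\top x>0\}x\bigr)_{i\le m}.
\]
Then $\|\phi(x;v)\|_2\le1$ and $\ell_{t,j}(x)=\phi(x;W^j(t))^\top W^j(t)$. The Jacobian $\Phi_t(x)$ is block diagonal with rows $\phi(x;W^j(t))^\top$, so Assumption \ref{asm:net} holds. The offset is $o_{t,j}(x)=\phi(x;W^j(t))^\top w$.

Each update moves $W^j$ by at most $\eta$. Hence $\|W^j(t)-w\|_2\le T$, and each logit changes by at most $\eta$ per update. The derivative of $Q_t(x)$ along a direction $\delta$ in logit space is the covariance of $z_j$ and $\delta_j$ under the predicted histogram, which is at most $\|\delta\|_\infty$ in absolute value. Thus $|Q_{t+1}(x)-Q_t(x)|\le\eta$.

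\vskip4pt
\noindent{\bf Activation patterns.} Call neuron $i$ flipped at $(x,v)$ if $\ind\{v_i^\top x>0\}\ne\ind\{w_i^\top x>0\}$. In that case $|w_i^\top x|\le\|v_i-w_i\|_2$. Let $\lambda$ be the largest fraction of flipped neurons over $x\in\cX$ and $\|v-w\|_2\le T$.

For any $c>0$, at most $T^2/c^2$ neurons move by more than $c$. Every other flipped neuron has $|w_i^\top x|\le c$, an event of probability at most $c\sqrt d$. The maximal inequality for slabs gives
\[
\EE\lambda\le c\sqrt d+C\sqrt{d/m}+T^2/(mc^2).
\]
With $c=(T^2/(m\sqrt d))^{1/3}$ and $m\ge CdT^8$, we get $\EE\lambda\le1/(4T^2)$.

For all such $x$ and $v$, we have $\|\phi(x;v)-\phi(x;w)\|_2\le\sqrt\lambda$. By the Cauchy--Schwarz inequality,
\[
\bigl|\bigl(\phi(x;v)-\phi(x;w)\bigr)^\top w\bigr|\le m^{-1/2}\sum_{i\text{ flipped}}\|v_i-w_i\|_2\le T\sqrt\lambda.
\]
Since $\phi(x;w)^\top w$ is the same for all bins, $\EE\osc(o_\tau(x_\tau))\le2T\cdot\EE\sqrt\lambda\le1$. This proves the bound on $\Lambda$.

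\vskip4pt
\noindent{\bf Tests.} By Lemma \ref{lem:algebra}, each $h_j=(z_j-f)^p$ satisfies $\|h_j\|_\cH\le M$, where $M=(C(1+B))^p$. By the feature-map description of $\cH$, there are maps $\theta_j:\RR^d\to\RR^d$ with
\[
h_j(x)=\EE\bigl[\ind\{w_1^\top x>0\}\,\theta_j(w_1)^\top x\bigr],\qquad\EE\|\theta_j(w_1)\|_2^2\le M^2.
\]
Set $W^{*j}=m^{-1/2}(b_i\theta_j(w_i))_{i\le m}$, so that $\EE\|W^*\|_2^2\le NM^2$.

Now $\phi(x;w)^\top W^{*j}$ is an average of $m$ i.i.d.\ terms with mean $h_j(x)$. As $x$ varies, the subgraphs of the functions $w_1\mapsto\ind\{w_1^\top x>0\}\theta_j(w_1)^\top x$ are fixed Boolean combinations of sets from VC classes of index $O(d)$. These functions have envelope $\|\theta_j(w_1)\|_2$. The maximal inequality, summed over the bins, gives
\[
\EE\max_j\sup_x\bigl|\phi(x;w)^\top W^{*j}-h_j(x)\bigr|\le CNM\sqrt{d/m}.
\]
Replacing $w$ by $W^j(t)$ in $\phi$ changes each entry by at most $\sqrt\lambda\,\|W^*\|_2$. Therefore
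\[
\EE\osc\bigl(\Phi_\tau(x_\tau)W^*-h_f(x_\tau)\bigr)\le CNM\sqrt{d/m}+M\sqrt N/T\le CM\sqrt{N/T},
\]
where we used $N\le T$ and $m\ge CdT^8$. Since $\Lambda\ge2$, Definition \ref{def:gap} gives $\omega_f\le CM(N\Lambda/T)^{1/2}$. Absorbing the constant into $M$ completes the proof. \qed

\end{document}
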